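\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{On Densest $k$-Subgraph Mining and Plain Frank--Wolfe:\\
Exact Convergence in $\Theta(k^2)$ Iterations without Escape Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a diagonal load $\lambda\ge1$ to the adjacency matrix gives a tight
non-convex relaxation of the Densest $k$-Subgraph (D$k$S) problem. For
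non-integral $\lambda>1$, Lu, Sidiropoulos and Konar showed that Frank--Wolfe
with added saddle-escaping steps reaches an integral local maximizer in finitely
many iterations. They gave no explicit bound on the total. We show that a change
of step size makes the escape steps unnecessary. For every graph, every
$\lambda\ge1$ and every initial point, the resulting Frank--Wolfe algorithm stops
at an integral local maximizer within $\binom k2+1$ iterations, however large the
graph is. For fixed $\lambda>1$ we prove a matching $\Omega(k^2)$ lower bound,
which covers all step sizes as well as away-step, pairwise and fully corrective
variants. For non-integral $\lambda>1$ we also show that, from almost every
initial point, ordinary Frank--Wolfe with small enough steps finds the same local
maximizer as our algorithm.
\end{abstract}

\section{Introduction}

Many tasks in network analysis come down to locating a group of vertices with
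many edges among them \citep{lanciano}. If the size of the group is free, the
average degree can be maximized in polynomial time \citep{goldberg}. The Densest
$k$-Subgraph (D$k$S) problem fixes the size at $k$. It is NP-hard \citep{feige},
and under the Exponential Time Hypothesis it is hard to approximate within almost
polynomial factors \citep{manurangsi}.

On large graphs, D$k$S is therefore often attacked by first-order methods applied
to a continuous relaxation \citep{sotirov,konar}. \citet{lu25} add $\lambda I$ to
the adjacency matrix, relax the binary constraint and run the Frank--Wolfe
algorithm \citep{fw}. With $\lambda=1$ this works well in practice.

The starting point of this paper is the analysis of that relaxation by
\citet{lu26}. They prove that it is tight for $\lambda\ge1$. For non-integral
$\lambda>1$, they prove that each stationary point is either an integral local
maximizer or a non-integral strict saddle. Their Saddle-Escaping Frank--Wolfe
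(SE-FW) algorithm transfers mass between two coordinates when the Frank--Wolfe gap
becomes small, and their main convergence result is that SE-FW reaches a local
maximizer in finitely many steps. Three questions remain.

\noindent$\bullet$ \textbf{Iteration Complexity:} For fixed $\lambda\in(1,2)$, the
number of escape steps on an $n$-vertex graph is shown to be $O(k^2n^2)$. The
bound on the remaining steps depends on unknown error-bound constants. How many
iterations are needed in total?

\noindent$\bullet$ \textbf{Escape Steps:} An escape step is a partial rounding
operation. Can Frank--Wolfe steps alone reach an integral local maximizer?

\noindent$\bullet$ \textbf{Penalty Parameter:} Integral values of $\lambda$ are
excluded, among them the value $\lambda=1$ of \citet{lu25}. Is exact convergence
possible there?

\medskip
\noindent\textbf{Contributions:} We answer all three questions.

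\noindent$\bullet$ \textbf{Upper Bound:} We move toward the Frank--Wolfe vertex
for as long as it solves the linear subproblem. For every $\lambda\ge1$ and every
initial point, this reaches an integral local maximizer in at most $\binom k2+1$
iterations (Theorem~\ref{thm:upper}). It needs no escape step, threshold or
Lipschitz constant. By contrast, SE-FW can take $\Omega(n)$ iterations already for
$k=2$ (Remark~\ref{rem:sefw}).

\noindent$\bullet$ \textbf{Lower Bound:} For fixed $\lambda>1$, methods whose
iterates are convex combinations of the initial point and past oracle answers need
$\Omega(k^2)$ iterations to reach a local maximizer no worse than their initial
point (Theorem~\ref{thm:lower}).

\noindent$\bullet$ \textbf{Standard Step Sizes:} For non-integral $\lambda>1$,
every graph and almost every initial point, Frank--Wolfe with small enough
non-summable steps converges to the output of our algorithm
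(Theorem~\ref{thm:generic}). How small the steps must be depends on the initial
point (Proposition~\ref{prop:fail}).

\section{Problem Formulation and Local Optimality}

Let $A=(a_{ij})$ be the adjacency matrix of a simple graph on
$[n]=\{1,\dots,n\}$ with $m$ edges, and let $1\le k<n$. D$k$S maximizes the edge
count $f(s)=\frac12s^{\mathsf T}As$ over the indicator vectors $s=\one_S$ of
$k$-sets $S$. We write $f^*$ for its optimal value. For $\lambda\ge1$ and
$Q=A+\lambda I$, the relaxation is
\begin{equation}\label{p}
 \max_{x\in\C}\ g(x)=\tfrac12x^{\mathsf T}Qx,\qquad
 \C=\Big\{x\in[0,1]^n:\sum_ix_i=k\Big\}.
\end{equation}
The vertices of $\C$ are the indicators of $k$-sets, and $g=f+\lambda k/2$ on
them. Open subsets of $\C$ are understood in the relative topology. We put
\[
 q=\max\{1,\lceil\lambda-1\rceil\}.
\]

Let $v(x)=Qx$ be the gradient, and let $\Lambda(x)$ be the set of vertices $s$ of
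$\C$ that maximize $v(x)^{\mathsf T}s$. These are the possible answers of the
linear maximization oracle (LMO), and
\begin{equation}\label{lmo}
 \one_S\in\Lambda(x)\iff v_i(x)\ge v_j(x)\ \text{ for all } i\in S,\ j\notin S.
\end{equation}
A \emph{Frank--Wolfe step} replaces $x$ by $x+\gamma(s-x)$, with $s\in\Lambda(x)$
and $\gamma\in[0,1]$. The Frank--Wolfe gap is $G(x)=v(x)^{\mathsf T}(s-x)\ge0$.

For $s=\one_S$, $u=Qs$, $i\in S$ and $j\notin S$, expanding $g$ gives
\begin{equation}\label{swap}
 g\big(s+\delta(e_j-e_i)\big)-g(s)=\delta(u_j-u_i)+\delta^2(\lambda-a_{ij}).
\end{equation}

\begin{definition}[Blocking Pair]
A pair $(i,j)$ with $i\in S$ and $j\notin S$ is \emph{blocking} for $s$ if
$u_j\ge u_i$ and $u_j-u_i+\lambda-a_{ij}>0$.
\end{definition}

When $\lambda>1$, the second condition follows from the first.

\begin{lemma}\label{lem:local}
For $\lambda\ge1$, a vertex of $\C$ is a local maximizer of \eqref{p} if and only
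if it has no blocking pair.
\end{lemma}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

For $\lambda>1$ this is contained in Theorem~3.6 of \citet{lu26}. Conditions of
this kind go back to \citet{hager}. For $\lambda>1$ every local maximizer is a
vertex, because $g$ is strictly convex along each direction $e_j-e_i$
\citep[Lemma~3.1]{lu26}. For $\lambda=1$ a local maximizer need not be strict.

\section{Breakpoint Frank--Wolfe: Algorithm and Convergence Analysis}

\textbf{Roadmap:} We measure progress by the objective value at the LMO answer
instead of at the iterate. With the step size below, this value grows by a
positive integer in every iteration but the last, even at a saddle point
(Theorem~\ref{thm:upper}). We then show that the resulting path is almost always
non-degenerate (Lemma~\ref{lem:regular}), and that small steps follow it
(Theorem~\ref{thm:generic}).

\subsection{Algorithm Description}

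As $x$ moves toward $s$, the gradient moves linearly from $v=Qx$ to $u=Qs$. For a
blocking pair $(i,j)$, the two gradient entries first coincide at the step size
\begin{equation}\label{ratio}
 \gamma_{ij}=\frac{v_i-v_j}{(v_i-v_j)+(u_j-u_i)}\in[0,1],
 \qquad\text{where } 0/0:=0 .
\end{equation}
Breakpoint Frank--Wolfe (BP-FW, Algorithm~\ref{alg}) stops at the first such
breakpoint and resolves the tie in favor of $j$.

\begin{algorithm}[h]
\caption{Breakpoint Frank--Wolfe for \eqref{p}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $k$, $\lambda\ge1$ and any $x^{(0)}\in\C$.
\STATE Choose any $s^{(0)}\in\Lambda(x^{(0)})$.
\FOR{$t=0,1,2,\dots$}
 \STATE $v\gets Qx^{(t)}$, \ $u\gets Qs^{(t)}$
 \IF{$s^{(t)}$ has no blocking pair}
  \STATE Set $\gamma^{(t)}\gets1$ and return $x^{(t+1)}=s^{(t)}$.
 \ENDIF
 \STATE Choose a blocking pair $(i_t,j_t)$ minimizing \eqref{ratio}, and set
        $\gamma^{(t)}\gets\gamma_{i_tj_t}$.
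 \STATE $x^{(t+1)}\gets x^{(t)}+\gamma^{(t)}(s^{(t)}-x^{(t)})$
 \STATE $s^{(t+1)}\gets s^{(t)}+e_{j_t}-e_{i_t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Steps of length zero can occur, and we count them as iterations. We write $T$ for
the number of iterations, so the output is $x^{(T)}=s^{(T-1)}$.

\subsection{Global Convergence Analysis}

\begin{theorem}[Dimension-Free Exact Convergence]\label{thm:upper}
Let $\lambda\ge1$ and $x^{(0)}\in\C$. Every step of Algorithm~\ref{alg} is a
Frank--Wolfe step, and $g(x^{(t)})$ is nondecreasing. The algorithm returns an
integral local maximizer of \eqref{p} after
\[
 T\ \le\ 1+\frac{f^*-f(s^{(0)})}{q}\ \le\ 1+\frac1q\binom k2
\]
iterations. After $O(m+n)$ preprocessing, an iteration takes $O(n)$ arithmetic
operations if $\lambda>1$, and $O(m+n)$ if $\lambda=1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}\label{rem:sefw}
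No bound in terms of $k$ holds for SE-FW. Take $k=2$, $\lambda=3/2$ and
$x^{(0)}=e_1+e_2$ on the disjoint union of the path $1$--$3$--$2$ and $K_{n-3}$.
Within $\ell^\infty$-distance $1/20$ of $x^{(0)}$ we have $v_3>v_1$, $x_3<1$ and
$x_1>0$, so no point there is stationary. The threshold in Remark~4.11 of
\citet{lu26} permits an escape only within distance $O(1/n)$ of a stationary
point. Until then the iterates are supported on the path, and each step has length
at most $\|v\|_2/\|Q\|_2=O(1/n)$. Hence SE-FW takes $\Omega(n)$ iterations, while
BP-FW takes at most two.
\end{remark}

\subsection{Standard Step Sizes}

Algorithm~\ref{alg} chooses how the LMO breaks ties. For almost all initial points
this freedom is not needed. Call $x^{(0)}$ \emph{regular} if
$\Lambda(x^{(0)})=\{s^{(0)}\}$ and $\Lambda(x^{(t)})=\{s^{(t-1)},s^{(t)}\}$ for
$1\le t\le T-1$.

\begin{lemma}\label{lem:regular}
Let $\lambda>1$ be non-integral. The non-regular points lie in finitely many
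hyperplanes, none of which contains $\C$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:regular}.\end{proof}

The \emph{short step} with parameter $\hat L$ is
$\gamma=\min\{1,G(x)/(\hat L\|s-x\|_2^2)\}$. SE-FW uses $\hat L=\|Q\|_2$.

\begin{theorem}\label{thm:generic}
Let $\lambda>1$ be non-integral, let $x^{(0)}$ be regular, and let
Algorithm~\ref{alg} return $s^*$ after $T$ iterations. Frank--Wolfe started at
$x^{(0)}$ has the following properties, however the LMO breaks ties.
\begin{enumerate}
\item[(i)] Some sequence of $T$ positive step sizes reaches $s^*$.
\item[(ii)] There is $\bar\gamma>0$ such that the iterates converge to $s^*$
whenever the step sizes are at most $\bar\gamma$ and have infinite sum.
\item[(iii)] There is $L_0$ such that, for all $\hat L\ge L_0$, the short step
reaches $s^*$ in finitely many iterations.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

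We do not estimate $\bar\gamma$ or $L_0$. The next result shows that no single
$L_0$ works for almost all initial points. It also shows that simply deleting the
escape steps from SE-FW can fail with positive probability under random
initialization.

\begin{proposition}\label{prop:fail}
Let $k>\lambda\ge1$, and let the graph be $K_{k,k}$ together with $k$ isolated
vertices. For every $\hat L\ge\|Q\|_2$, there is a nonempty open subset of $\C$
from which Frank--Wolfe with the short step converges to a non-integral point.
\end{proposition}
\begin{proof}See Appendix~\ref{app:fail}.\end{proof}

\section{Analyzing the Worst Case}

BP-FW changes one element of the selected set per iteration. A single LMO call can
change all $k$ elements, so one might expect bolder methods to need far fewer than
$k^2$ iterations. We show that they do not.

\subsection{The Lower Bound}

\begin{definition}[Convex-Hull Run]\label{def:hull}
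A \emph{convex-hull run} is a sequence of points $x^{(t)}\in\C$ and answers
$s^{(t)}\in\Lambda(x^{(t)})$ such that, for each $t$,
\begin{enumerate}
\item[(a)] $x^{(t)}$ is a convex combination of
$x^{(0)},s^{(0)},\dots,s^{(t-1)}$, and
\item[(b)] either $x^{(0)}$ has positive weight in this combination, or $s^{(t)}$
breaks ties in favor of smaller indices.
\end{enumerate}
\end{definition}

The weights may be chosen with full knowledge of the graph, and $g$ need not
increase along the run. With the smallest-index LMO, the definition covers
Frank--Wolfe with arbitrary step sizes. It also covers the away-step, pairwise and
fully corrective variants \citep{lj} with $x^{(0)}$ as the initial atom. For
Frank--Wolfe with step sizes below one, it covers every tie-breaking rule.

\begin{theorem}[Quadratic Lower Bound]\label{thm:lower}
Let $\lambda>1$ and $k\ge1000q$. There are a graph with $n\le k^2$ vertices and a
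nonempty open set $\mathcal U\subseteq\C$ with the following property. If a
convex-hull run starts in $\mathcal U$ and $x^{(T)}$ is a local maximizer with
$g(x^{(T)})\ge g(x^{(0)})$, then
\[
 T\ge\frac{k^2}{1000\,q^2}.
\]
\end{theorem}

For non-integral $\lambda>1$, the runs of BP-FW are convex-hull runs. Indeed,
$u_i-u_j\in\lambda+\mathbb Z$ is nonzero for $i\in S$ and $j\notin S$. So all
steps but the last are below one, and the LMO has a unique answer at the output.

\begin{corollary}
Fix a non-integral $\lambda>1$. Among methods that generate convex-hull runs, the
optimal worst-case number of iterations for reaching a local maximizer no worse
than the initial point is $\Theta(k^2)$. BP-FW attains this order.
\end{corollary}

\subsection{The Hard Instance}

We use a band graph whose bandwidth grows slowly from left to right. In this
subsection and in Appendix~\ref{app:lower}, intervals are intervals of integers.
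Put
\[
 b_0=\lceil3k/5\rceil,\qquad p=\lfloor k/(8q)\rfloor,\qquad
 n=p\lfloor k/7\rfloor,\qquad b(j)=b_0+\lfloor j/p\rfloor .
\]
Two vertices $i<j$ of $[n]$ are adjacent if $j-i\le b(j)$. From $k\ge1000q$ we get
$p\ge0.124k/q$ and $\lfloor k/7\rfloor\ge0.141k$. Also $(q+1)p\le k/4$. Hence
\begin{equation}\label{par}
 \frac k2+q\le b_0,\qquad b(n)+(q+1)p+q<k,\qquad
 \Big\lceil\frac{3k}p\Big\rceil\le25q,\qquad \frac{0.017k^2}q\le n\le k^2 .
\end{equation}

First, every good local maximizer reaches the right end of the graph.

\begin{lemma}\label{lem:far}
If $\one_S$ is a local maximizer and $f(\one_S)\ge f(\one_{[k]})$, then
$\max S>n-k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:far}.\end{proof}

Next we bound the speed of a run. Edges have length up to $\Theta(k)$, so tracking
supports would give only $\Omega(k)$ iterations. We track a center of reflection
instead. For an integer $\rho$, define the convex cone
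\[
 \K_\rho=\{y\in\mathbb R^n:\ y_i\ge y_w
 \text{ whenever } i<w \text{ and } i+w\ge\rho\}.
\]
These cones grow with $\rho$. Informally, a vector in $\K_\rho$ leans to the left
of $\rho/2$.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $\rho>k$, and let $S$ be a $k$-set with $\one_S\in\K_\rho$. Then
$2\max S<\rho+k$ and $Q\one_S\in\K_{\rho+25q}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reflect}.\end{proof}

\begin{lemma}\label{lem:init}
Let $\mathcal U$ be the set of $x\in\C$ such that $g(x)>g(\one_{[k]})-1$ and
$v_i(x)>v_w(x)$ for all $i<w$ with $i+w\ge4k$. Then $\mathcal U$ is open and
nonempty.
\end{lemma}
\begin{proof}See Appendix~\ref{app:init}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho_t=4k+25qt$. We show by induction that $s^{(t)}\in\K_{\rho_t}$. By
Lemma~\ref{lem:reflect}, $Qs^{(\tau)}\in\K_{\rho_t}$ for all $\tau<t$. The vector
$Qx^{(0)}$ satisfies the inequalities of $\K_{\rho_t}$ strictly. So
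$v(x^{(t)})\in\K_{\rho_t}$, with strict inequalities if $x^{(0)}$ has positive
weight. Let $i<w$ and $i+w\ge\rho_t$. In both cases of
Definition~\ref{def:hull}(b), the LMO selects $i$ whenever it selects $w$. This
completes the induction.

Write the local maximizer $x^{(T)}$ as $\one_S$. By Lemma~\ref{lem:local} it is
the only element of $\Lambda(x^{(T)})$, so $\one_S\in\K_{\rho_T}$. Since
$g(\one_S)>g(\one_{[k]})-1$ and edge counts are integers,
$f(\one_S)\ge f(\one_{[k]})$. Lemmas~\ref{lem:far} and~\ref{lem:reflect} now give
$2(n-k)<5k+25qT$. Therefore
\[
 25qT>2n-7k\ge(0.034-0.007)\,k^2/q .\qedhere
\]
\end{proof}

\section{Related Work}

\noindent\textbf{Finite Termination:} For convex maximization over a polytope,
Frank--Wolfe with unit steps reaches a stationary point in finitely many
iterations \citep{mangasarian}. In the strongly convex case, \citet{aktas} reach a
strict local maximizer by inspecting alternative LMO answers. Convexity of $g$ can
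require $\lambda$ to grow with the graph. For a related relaxation,
\citet{ls26} prove exact convergence with line search near a local maximizer.
\citet{nouiehed} show that projected gradient descent can be attracted to a strict
saddle. Proposition~\ref{prop:fail} exhibits the same effect for \eqref{p}, caused
by the familiar zigzagging of Frank--Wolfe near a face.

\noindent\textbf{Best-Response Dynamics:} The idea behind
Theorem~\ref{thm:upper}, that a switch between best responses is itself an
improving move, is the improvement principle for fictitious play of
\citet{monderer}; see also \citet{berger}. Here the diagonal load makes the
principle valid for \eqref{p}, including at degenerate ties. The ratio test
\eqref{ratio} is that of parametric linear programming \citep{gass}.
\citet{swenson} prove that continuous best-response dynamics in regular potential
games converge to a pure equilibrium from almost every initial point.
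Theorem~\ref{thm:generic} is a discrete-time counterpart for \eqref{p} that makes
no assumption on the graph.

\noindent\textbf{Local Search and Lower Bounds:} Outside the Frank--Wolfe
framework, one can apply pipage rounding \citep{ageev} and then at most
$\binom k2$ improving swaps. We do not claim a better running time than this
standard procedure. Theorem~\ref{thm:upper} shows that Frank--Wolfe steps carry
out such a search by themselves. Convex-hull models are standard in lower bounds
for convex problems \citep{jaggi,lan}, where the argument rests on sparsity. Our
cones adapt the method of moving planes \citep{gidas}.

\section{Conclusion}

With the breakpoint step size, Frank--Wolfe reaches an integral local maximizer of
the diagonally loaded D$k$S relaxation in at most $\binom k2+1$ iterations, for
every $\lambda\ge1$. For fixed non-integral $\lambda>1$, this order is optimal
among convex-hull methods. The bounds concern local optimality and imply no
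approximation ratio. We leave open the dependence on large $\lambda$, where the
two bounds differ by a factor of order $\lambda$, and the worst case for the
uniform initial point $\frac kn\one$.

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

For a blocking pair, both coefficients in \eqref{swap} are nonnegative and their
sum is positive. So $s$ is not a local maximizer.

Suppose that $s=\one_S$ has no blocking pair. Then $u_i\ge u_j$ for all $i\in S$
and $j\notin S$, and equality forces $\lambda=a_{ij}=1$. The pairs with equality
form a product $I\times J$, possibly empty. Choose $\sigma>0$ such that
$u_i-u_j\ge\sigma$ for all other pairs. For $x\in\C\setminus\{s\}$ and
$M=\frac12\|x-s\|_1$, we have
\begin{equation}\label{dec}
 x-s=\sum_{i\in S,\,j\notin S}\pi_{ij}(e_j-e_i),\qquad
 \pi_{ij}=\frac{(1-x_i)x_j}{M},\qquad \sum\pi_{ij}=M .
\end{equation}
Split this sum as $d_0+d_1$, where $d_0$ collects the pairs in $I\times J$. Let
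$M_0$ and $M_1$ be the total weights of the two parts.

If $d_0\ne0$, then all entries of $Q$ are at most one, and those indexed by
$I\times J$ equal one. Hence $d_0^{\mathsf T}Qd_0\le M_0^2+M_0^2-2M_0^2=0$. In all
cases the entries of $Q$ lie in $[0,\lambda]$, $\|d_0\|_1=2M_0$ and
$\|d_1\|_1=2M_1$. Thus
\[
 g(x)-g(s)\le-\sigma M_1+\lambda(4M_0M_1+2M_1^2)\le M_1(4\lambda M-\sigma),
\]
which is nonpositive when $M\le\sigma/(4\lambda)$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Frank--Wolfe steps.} We show by induction that
$s^{(t)}\in\Lambda(x^{(t)})$. Suppose this holds for $x=x^{(t)}$ and
$s=s^{(t)}=\one_S$, and put $z(\gamma)=x+\gamma(s-x)$. For $i\in S$ and
$j\notin S$,
\[
 v_i(z(\gamma))-v_j(z(\gamma))=(1-\gamma)(v_i-v_j)+\gamma(u_i-u_j).
\]
Since $\lambda\ge a_{ij}$, a non-blocking pair has $u_i\ge u_j$, so this difference
is nonnegative on $[0,1]$. For a blocking pair it is nonnegative on
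$[0,\gamma_{ij}]$ and zero at $\gamma_{ij}$. By \eqref{lmo},
$s\in\Lambda(z(\gamma))$ for all $\gamma\le\gamma^{(t)}$. If the algorithm does not
stop, then $v_{i_t}(x^{(t+1)})=v_{j_t}(x^{(t+1)})$, and so
$s^{(t+1)}\in\Lambda(x^{(t+1)})$ as well.

\emph{Monotonicity.} For $0\le\gamma<\gamma^{(t)}$,
\[
 \frac{d}{d\gamma}g(z(\gamma))
 =\frac{v(z(\gamma))^{\mathsf T}(s-z(\gamma))}{1-\gamma}
 =\frac{G(z(\gamma))}{1-\gamma}\ge0 .
\]

\emph{Number of iterations.} By \eqref{swap} with $\delta=1$,
\[
 f(s^{(t+1)})-f(s^{(t)})=u_{j_t}-u_{i_t}+\lambda-a_{i_tj_t}.
\]
The left side is an integer. The right side is positive and at least $\lambda-1$,
because the pair is blocking. So the difference is at least $q$, and
$(T-1)q\le f^*-f(s^{(0)})$. The output has no blocking pair, so it is a local
maximizer by Lemma~\ref{lem:local}.

\emph{Cost.} The updates $v\gets(1-\gamma^{(t)})v+\gamma^{(t)}u$ and
$u\gets u+Q(e_{j_t}-e_{i_t})$ take $O(n)$ operations. At a point where $s$ solves
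the LMO, the pairs $i\in S$, $j\notin S$ with equal gradient entries form a product
$I\times J$. To look for a blocking pair in it, compare $\min_Iu$ with $\max_Ju$,
in $O(n)$ operations. If $\lambda=1$ and the two values are equal, scan the
adjacency lists for a nonadjacent pair attaining them, in $O(m+n)$ operations.

If this search succeeds at $x^{(t)}$, then $\gamma^{(t)}=0$. Otherwise every
blocking pair has $v_i>v_j$, and $\gamma^{(t)}$ is the largest $\gamma\in[0,1]$ for
which some $\mu$ satisfies
\[
 (1-\gamma)v_i+\gamma u_i\ge\mu\quad(i\in S),\qquad
 (1-\gamma)v_j+\gamma u_j\le\mu\quad(j\notin S).
\]
A linear program with two variables and $O(n)$ constraints can be solved in $O(n)$
operations \citep{megiddo}. Repeating the search at $x^{(t+1)}$ then finds
$(i_t,j_t)$, or shows that there is no blocking pair.\qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

For $t\le T-2$, define the linear functional $\phi_t(y)=v_{i_t}(y)-v_{j_t}(y)$ on
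$\mathbb R^n$, with kernel $H_t$. Since $\lambda$ is non-integral, blocking pairs
have $u_j>u_i$. Hence $\gamma^{(t)}<1$ and
\begin{equation}\label{cross}
 \phi_t(s^{(t)})<0,\qquad
 \phi_t(s^{(t+1)})=\phi_t(s^{(t)})-2(\lambda-a_{i_tj_t})<\phi_t(s^{(t)}).
\end{equation}
Let $P_t$ be the linear projection onto $H_t$ along $s^{(t)}$. As
$x^{(t+1)}\in H_t$, we have $x^{(t+1)}=(1-\gamma^{(t)})P_tx^{(t)}$. For $t\ge1$,
\eqref{cross} gives $s^{(t)}\notin H_{t-1}$, so $P_t$ maps $H_{t-1}$ bijectively
onto $H_t$. Therefore $F_t=P_t\cdots P_0$ maps $\mathbb R^n$ onto $H_t$, and
$x^{(t+1)}$ is a positive multiple of $F_tx^{(0)}$.

Suppose that $\Lambda(x^{(t+1)})$ has a third element. Then for some
$l\notin\{i_t,j_t\}$, the functional $\psi=v_l-v_{i_t}$ vanishes at $x^{(t+1)}$, so
$\psi(F_tx^{(0)})=0$. We claim that $\psi\circ F_t\ne0$. Otherwise $\psi$ vanishes
on $H_t$, so $\psi=c\phi_t$ for some $c$. Then $Qd=0$ for
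$d=e_l-e_{i_t}-c(e_{i_t}-e_{j_t})\neq0$. The subgraph induced by $\{i_t,j_t,l\}$
would thus have the eigenvalue $-\lambda<-1$, with an eigenvector whose entries sum
to zero. Among graphs on three vertices, the only eigenvalue below $-1$ is the
eigenvalue $-\sqrt2$ of the path. Its eigenvector $(1,-\sqrt2,1)$ has nonzero sum,
which proves the claim.

The functional $\psi\circ F_t$ depends only on $l$ and on the distinct vertices
$s^{(0)},\dots,s^{(t+1)}$, so there are finitely many such functionals. A tie at
$x^{(0)}$ itself means that $v_i-v_j$ vanishes there for some $i\ne j$. This
functional is nonzero because $(e_i-e_j)^{\mathsf T}Q(e_i-e_j)>0$. Finally, $\C$
spans $\mathbb R^n$, so none of these kernels contains it.\qed

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

We keep $x^{(t)}$, $s^{(t)}$, $\gamma^{(t)}$ and $\phi_t$ for the run of
Algorithm~\ref{alg}. The set $R_t=\{x\in\C:\Lambda(x)=\{s^{(t)}\}\}$ is convex and
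open. We have $x^{(0)}\in R_0$ and $s^*\in R_{T-1}$.

Let $t\le T-2$. The points $x^{(t)}$ and $x^{(t+1)}$ have different sets of LMO
answers, so they are distinct. Their only common answer is $s^{(t)}$, so the open
segment between them lies in $R_t$. By continuity, there is an open ball $B_t$ in
$\C$ around $x^{(t+1)}$ on which $\Lambda\subseteq\{s^{(t)},s^{(t+1)}\}$. The
points of $B_t$ with $\phi_t<0$ lie in $R_{t+1}$.

\medskip
\emph{Part (i).} We claim that for each $t\le T-1$, points of $R_t$ arbitrarily
close to $x^{(t)}$ can be reached by $t$ positive steps with unique LMO answers.
This is clear for $t=0$. For the inductive step, take $\gamma<1$ slightly above
$\gamma^{(t)}$. The point $x^{(t)}+\gamma(s^{(t)}-x^{(t)})$ lies in $B_t$, is as
close to $x^{(t+1)}$ as we wish, and has $\phi_t<0$ by \eqref{cross}. The same
holds with $x^{(t)}$ replaced by any sufficiently close point of $R_t$. This proves
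the claim. A unit step from $R_{T-1}$ then reaches $s^*$.

\medskip
\emph{Part (ii).} Let $\Gamma$ be the polygonal path through
$x^{(0)},\dots,x^{(T-1)}$, and let $N$ be any neighborhood of $\Gamma$ in $\C$.
Call a run \emph{admissible} if its step sizes are at most $\bar\gamma$ and have
infinite sum.

\emph{Claim.} For each $t\le T-1$ and $\delta>0$, if $\bar\gamma$ is small enough,
then every admissible run reaches a point of $R_t$ within distance $\delta$ of
$x^{(t)}$, and stays in $N$ until then.

The case $t=0$ is trivial. Assume the claim for some $t\le T-2$, and let $\eta>0$
be small. Choose $\theta\in(0,\gamma^{(t)})$ such that the point
$x^{(t)}+\theta(s^{(t)}-x^{(t)})\in R_t$ is within $\eta$ of $x^{(t+1)}$. If
$z\in R_t$ is close enough to $x^{(t)}$, then $z'=z+\theta(s^{(t)}-z)$ is within
$2\eta$ of $x^{(t+1)}$, and $[z,z']\subseteq R_t\cap N$. By induction the run
reaches such a $z$. It then moves along $[z,z']$, and it passes $z'$ because the
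steps have infinite sum. The diameter of $\C$ is at most $\sqrt{2k}$. If
$\bar\gamma\sqrt{2k}\le\eta$, the last iterate before passing $z'$ is within
$3\eta$ of $x^{(t+1)}$. There $\phi_t=O(\eta)$, with a constant that depends only
on $Q$.

Put $\xi=-\phi_t(s^{(t)})>0$. By \eqref{cross}, a step of size $\gamma$ from a point
of $B_t$ with $\phi_t\ge0$ lowers $\phi_t$ by at least $\gamma\xi$, whichever answer
the LMO gives. So the consecutive steps from such points have total size at most
$O(\eta)/\xi+\bar\gamma$, and they move the iterate by $O(\eta)$. For small $\eta$
they cannot leave $B_t\cap N$. The steps have infinite sum, so $\phi_t$ becomes
negative at a point of $B_t$ within $O(\eta)$ of $x^{(t+1)}$. That point is in
$R_{t+1}$, and the claim follows.

The set $R_{T-1}$ is convex and contains $s^*$, so a run that enters it stays in it.
Each later step of size $\gamma$ multiplies the distance to $s^*$ by $1-\gamma$.
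This proves (ii).

\medskip
\emph{Part (iii).} We first show that the run enters $R_{T-1}$. We may assume
$T\ge2$. Note that $G(x)=0$ only if $x\in\operatorname{conv}\Lambda(x)$. For each
$x\in\Gamma$ there is $t\le T-2$ with $\phi_t(x)\ge0$ and
$\Lambda(x)\subseteq\{s^{(t)},s^{(t+1)}\}$. By \eqref{cross}, $G>0$ on $\Gamma$.

Choose a compact neighborhood $N$ of $\Gamma$ on which $G$ is bounded away from
zero. On $N$, the norm $\|s-x\|_2\ge G(x)/\|v(x)\|_2$ is also bounded away from
zero. So for large $\hat L$ the short step on $N$ lies in
$[c_1/\hat L,c_2/\hat L]\subseteq(0,\bar\gamma]$, for constants $c_1,c_2>0$. The run
that uses the short step in $N$ and the step $\bar\gamma$ elsewhere is admissible.
By the claim it enters $R_{T-1}$ before leaving $N$. Hence the short-step run
enters $R_{T-1}$, at some point $z$.

All later iterates lie on the compact segment $[z,s^*]\subseteq R_{T-1}$. On this
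segment, the selected gradient entries exceed the others by some fixed $\sigma>0$.
By \eqref{dec}, $G(x)\ge\frac\sigma2\|s^*-x\|_1\ge\frac\sigma2\|s^*-x\|_2$. So each
step either lands on $s^*$ or has length at least $\sigma/(2\hat L)$.\qed

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Let $X$ and $Y$ be the sides of $K_{k,k}$, and let $Z$ be the set of isolated
vertices. Write the mean values of $x$ on $X$, $Y$ and $Z$ as
$(1-\epsilon+\delta)/2$, $(1-\epsilon-\delta)/2$ and $\epsilon>0$. Write the
deviation of $x$ from these means as $\epsilon w$. Since $\|Q\|_2=k+\lambda$, we may
put
\[
 \alpha=\frac{k+\lambda}{\hat L},\qquad
 \beta=\frac{k-\lambda}{\hat L}\in(0,1),\qquad
 \omega^*=\frac{\alpha}{2-\beta}.
\]
Let $W$ be the nonempty open subset of $\C$ defined by
\[
 0<\epsilon<\epsilon_0,\qquad
 \omega:=\frac{|\delta|}\epsilon\in\Big(\frac{\omega^*}2,\frac{3\omega^*}2\Big),\qquad
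 \|w\|_\infty<\frac{(k-\lambda)\omega^*}{4\lambda},
\]
where $\epsilon_0$ is small. The $O(\cdot)$ terms below are uniform on $W$.

Let $x\in W$. By symmetry, assume $\delta>0$. For $i\in X$ and $j\in Y$,
\[
 v_j-v_i=(k-\lambda)\delta+\lambda\epsilon(w_j-w_i)>0 .
\]
The gradient is $(k+\lambda)/2+O(\epsilon)$ on $X\cup Y$ and $O(\epsilon)$ on $Z$.
So the only LMO answer is $s=\one_Y$. We compute
\[
 v^{\mathsf T}s=\tfrac k2\big[(k+\lambda)(1-\epsilon)+(k-\lambda)\delta\big],\qquad
 v^{\mathsf T}x=\tfrac k2(k+\lambda)(1-2\epsilon)+O(\epsilon^2),
\]
and $\|s-x\|_2^2=k/2+O(\epsilon)$. The short step is therefore
$\gamma=(\alpha+\beta\omega)\epsilon+O(\epsilon^2)$.

The next iterate has $\epsilon'=(1-\gamma)\epsilon$,
$\delta'=(1-\gamma)\delta-\gamma$ and the same $w$. Hence
\[
 -\delta'/\epsilon'=\alpha-(1-\beta)\omega+O(\epsilon)
 =\omega^*-(1-\beta)(\omega-\omega^*)+O(\epsilon).
\]
For small $\epsilon_0$, it follows that the next iterate is in $W$ and that
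$\epsilon'\le\epsilon-\alpha\epsilon^2$. So $\epsilon\to0$, and the iterates
converge to $\frac12\one_{X\cup Y}$.\qed

\section{Supporting Lemmas for Theorem~\ref{thm:lower}}\label{app:lower}

For positive integers, put $\ell(j)=j-b(j)$ and $r(i)=\max\{j:\ell(j)\le i\}$. The
function $\ell$ is unbounded and has increments $0$ or $1$. Hence $\ell(r(i))=i$,
that is, $r(i)=i+b(r(i))$. The closed neighborhood of $i$ is
$N[i]=[\ell(i),r(i)]\cap[n]$.

For a $k$-set $S$, let $c_i=|N[i]\cap S|$, so that $Q\one_S=c+(\lambda-1)\one_S$. By
Lemma~\ref{lem:local}, $\one_S$ is a local maximizer if and only if
\begin{equation}\label{lm}
 c_j\le c_i+q-1\qquad\text{for all } i\in S,\ j\in[n]\setminus S .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:far}}\label{app:far}

Suppose that \eqref{lm} holds and $\max S\le n-k$. We show that
$f(\one_S)<f(\one_{[k]})$.

Let $a=\min S$. Since $\ell(n)>n-k\ge a$, we have $r(a)<n$. Let $h$ be the least
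integer above $r(a)$ that is not in $S$. Then $h\le n$. Put
\[
 \beta=b(h)-b(r(a))\ge0,\qquad e=|S\cap(h,r(h)]| .
\]
The interval $[a,h)$ contains $c_a+h-r(a)-1$ elements of $S$. At most
$\ell(h)-a=h-r(a)-\beta$ of them lie below $\ell(h)$. Thus
$c_h\ge c_a-1+\beta+e$, and \eqref{lm} gives $\beta+e\le q$. In particular
$h-r(a)<(q+1)p$. As $c_a\le b(n)+1$, \eqref{par} yields
\[
 |S\cap[a,r(h)]|=c_a+(h-r(a)-1)+e\le b(n)+(q+1)p+q<k .
\]
So some $a'\in S$ exceeds $r(h)$. Then $\ell(a')>h>r(a)$, so $N[a]$ and $N[a']$ are
disjoint and $\min\{c_a,c_{a'}\}\le k/2$. By \eqref{lm} and \eqref{par},
\[
 c_j\le k/2+q-1\le b_0-1\qquad\text{for all } j\in[n]\setminus S .
\]

For $i\in S$, let $D_i=|S\cap[\ell(i),i)|$ be its number of smaller neighbors in
$S$. Let $j\le n$ be the least integer above $i$ that is not in $S$. Then
\[
 b_0-1\ge c_j\ge|S\cap[\ell(j),j)|\ge D_i+(j-i)-(\ell(j)-\ell(i))\ge D_i .
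\]
The $(\nu+1)$-th smallest element $i$ of $S$ also has $D_i\le\nu$. Since
$b_0\le k-1$,
\[
 f(\one_S)=\sum_{i\in S}D_i\le\sum_{\nu=0}^{k-1}\min\{\nu,b_0-1\}
 <\sum_{\nu=0}^{k-1}\min\{\nu,b_0\}\le f(\one_{[k]}).
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:reflect}}\label{app:reflect}

Let $z=\max S$. If $2z>\rho$, then $\one_S\in\K_\rho$ gives
$[\max\{1,\rho-z\},z]\subseteq S$. As $|S|=k<\rho$, this forces $z<\rho$. Thus
\begin{equation}\label{run}
 2z>\rho\ \Longrightarrow\ [\rho-z,z]\subseteq S .
\end{equation}
Whether or not $2z>\rho$, it follows that $2z<\rho+k$.

Since $(\lambda-1)\one_S\in\K_{\rho+25q}$, it remains to prove $c_i\ge c_w$ for
$i<w$ with $i+w\ge\rho+25q$. If $\ell(w)>z$, then $c_w=0$. If $r(i)\ge z$, then
$N[w]\cap S\subseteq[\ell(w),z]\subseteq[\ell(i),r(i)]$. So we may assume
$\ell(w)\le z$ and $r(i)<z$.

We have $w=\ell(w)+b(w)\le z+k$ and $r(i)\ge i\ge\rho-w$. Hence
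$w-r(i)\le2w-\rho\le3k$. By \eqref{par}, $b(w)-b(r(i))\le25q$, and so
\begin{equation}\label{refl}
 r(i)+\ell(w)=i+w+b(r(i))-b(w)\ge\rho .
\end{equation}
This gives $2z>\rho$ and $r(i)\ge\rho-z$. Moreover,
$\ell(i)\le r(i)-2b_0<z-k<\rho-z$. By \eqref{run}, the interval $[\rho-z,r(i)]$ lies
in $N[i]\cap S$. Using \eqref{refl} again,
\[
 c_i\ge r(i)-\rho+z+1\ge z-\ell(w)+1\ge c_w .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}

The set $\mathcal U$ is defined by finitely many strict inequalities, so it is
open. Choose $\theta\in(0,1)$ with $(\lambda-1)(1-\theta)>\theta/(1-\theta)$. Let
$y_j=\theta^j$ for $j>k$ and $y_j=0$ for $j\le k$, and put
\[
 x=\one_{[k]}+\epsilon\Big(y-e_1\sum_jy_j\Big).
\]
For small $\epsilon>0$, we have $x\in\C$ and $g(x)>g(\one_{[k]})-1$.

Let $i<w$ and $i+w\ge4k$. Then $w>2k$, so $\ell(w)>k$ and $v_w(\one_{[k]})=0$. If
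$\ell(i)\le k$, then $v_i(\one_{[k]})\ge1$, and so $v_i(x)>v_w(x)$ for small
$\epsilon$. If $\ell(i)>k$, then neither $N[i]$ nor $N[w]$ meets $[k]$, and every
element of $N[w]\setminus N[i]$ exceeds $i$. In that case
\[
 \frac{v_i(x)-v_w(x)}{\epsilon}
 \ge(\lambda-1)(\theta^i-\theta^w)-\sum_{j>i}\theta^j
 \ge\theta^i\Big[(\lambda-1)(1-\theta)-\frac{\theta}{1-\theta}\Big]>0 .
\]
Hence $x\in\mathcal U$.\qed

\end{document}
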